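\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}

\title{Tropical Fractions in Lowest Terms: Non-Polyhedral Minimal Pairs, Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homogeneous tropical rational function is a difference of the support functions of two polytopes. To put it in lowest terms is to replace these polytopes by an inclusion-minimal pair of compact convex sets with the same difference. Grzybowski proved in 2005 that in dimension three every such minimal pair again consists of polytopes. We show that this fails in every higher dimension. Specifically, we construct a pair of lattice polytopes in $\R^4$ that contains exactly one equivalent minimal pair, and neither member of that pair is a polytope. We then show that for each $m$ there is a single pair of polytopes in $\R^{m+4}$ whose equivalent minimal pairs have, as faces, all compact convex subsets of $\R^m$ up to translation. Finally, we prove that no algorithm decides whether the minimal denominator inside a given rational polytope lies in a given halfspace, even when that denominator is unique. The proofs describe the denominators of a fraction through edge conditions, which can be phrased as tropical division by binomials.
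\end{abstract}

\section{Introduction}

Continuous piecewise linear functions, including those computed by ReLU networks, are differences of tropical polynomials \cite{zhang}. Such a difference is a fraction in the max-plus algebra, and it has many representations. In the positively homogeneous case, a representation is a pair $(A,B)$ of compact convex sets, and two pairs $(A,B)$, $(C,D)$ represent the same function exactly when $A+D=B+C$. The fractions in lowest terms are the pairs that are minimal under inclusion. This paper asks whether the lowest terms of a tropical fraction are still tropical polynomials.

Minimal pairs arose in quasidifferential calculus \cite{demyanov} and are the subject of the monograph \cite{book}. Every pair contains an equivalent minimal pair \cite{psu}, but the proof is by compactness and does not describe its shape. In the plane, equivalent minimal pairs are translates of each other \cite{scholtes,grz94,bauer}, while in $\R^3$ they need not be \cite{grz94}. Article \cite{gpu00} finds minimal pairs for the continuous selections of four linear functions on $\R^3$, and \cite{gpu08} unifies the two main techniques for shrinking a pair. Paper \cite{gu20} extends the theory to unbounded sets and connects it with Hartman's minimal differences of convex functions \cite{hartman}.

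The closest earlier work is that of Grzybowski \cite{grz05}. He proved that in $\R^3$ \emph{every minimal pair equivalent to a pair of polytopes is a pair of polytopes}. To our knowledge, it has remained open whether this holds in any dimension $n\geq4$. A related line of research minimizes the number of terms of a tropical fraction \cite{tran,brandenburg}. There the numerator and denominator are polyhedral by assumption, so the question does not arise.

We phrase our conditions on denominators in terms of the division of tropical polynomials with real coefficients, introduced by Kordonis and Maragos \cite{km}. They define the quotient as the largest polynomial whose tropical product with the divisor stays below the dividend, and identify it with a convex bi-conjugate. They apply it to neural network compression and do not consider minimal pairs.

\textit{Contribution:} We show that Grzybowski's theorem holds in no dimension $n\geq 4$. We first prove that finitely many conditions of the form ``division by this binomial is exact on this cone'' describe the denominators of a single tropical fraction. We then choose conditions under which each term of one quotient forces a new term in another. This gives a pair of polytopes in $\R^4$ whose \emph{only} reduction to a minimal pair has infinitely many extreme points. A lift of the example shows that the minimal pairs of one fixed fraction can have arbitrary convex faces. A second construction shows that exact reduction is algorithmically impossible. We do not decide the weaker question of whether every class of a pair of polytopes has \emph{some} polytopal minimal pair, not necessarily inside the given pair.

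Section \ref{S:prel} fixes the notation, and Section \ref{S:den} relates denominators to division. The four-dimensional example is in Section \ref{S:ex}. Sections \ref{S:univ} and \ref{S:alg} treat prescribed faces and undecidability. All proofs are collected in the Appendix.

\section{Preliminaries and Notation}
\label{S:prel}

A tropical polynomial is a maximum of finitely many affine functions with real coefficients, and a tropical rational function is a difference of two tropical polynomials. By a \emph{body} we mean a nonempty compact convex subset of $\R^n$, of any dimension. The support function and the faces of a body $D$ are
\[
h_D(x)=\max_{p\in D}p\cdot x,\quad F_D(x)=\{p\in D:p\cdot x=h_D(x)\}.
\]
The face $F_D(x)$ equals the subdifferential $\partial h_D(x)$. If $D=\conv G$ with $G$ compact, then $F_D(x)$ is the convex hull of the points of $G$ that maximize $p\cdot x$. Support functions are exactly the finite, convex, positively homogeneous functions, and $h_D$ is a tropical polynomial exactly when $D$ is a polytope. We write $+$ for the Minkowski sum. A Minkowski summand of a polytope is a polytope. See \cite{schneider} for these facts.

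\begin{definition}
Two pairs of bodies $(A,B)$ and $(C,D)$ are \emph{equivalent} if $h_A-h_B=h_C-h_D$. If, in addition, $C\subset A$ and $D\subset B$, then $(C,D)$ is a \emph{reduction} of $(A,B)$. A pair is \emph{minimal} if it has no reduction other than itself.
\end{definition}

Let $f=h_A-h_B$. We call a body $D$ a \emph{denominator} of $f$ if $f+h_D$ is convex. In that case $f+h_D=h_C$ for a unique body $C$, and $C\subset A$ if and only if $D\subset B$. Hence the minimal pairs equivalent to $(A,B)$ correspond to the inclusion-minimal denominators of $f$.

The quotient of $g$ by $d$ is the convex bi-conjugate $Q(g,d)=(g-d)^{\star\star}$ \cite{km}. We use this formula for any support function $g$, and divide only by binomials $d_e(x)=\max(0,e\cdot x)$. The bi-conjugate of a positively homogeneous function is the supremum of its linear minorants. Moreover, $p\cdot x+d_e(x)\leq h_D(x)$ holds for all $x$ exactly when $p,p+e\in D$. Therefore
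\begin{equation}
Q(h_D,d_e)=h_{D\ominus e},\quad D\ominus e=\{p:\ p,\,p+e\in D\},
\label{quot}
\end{equation}
with the convention $h_\emptyset=-\infty$.

\section{Denominators and Division on a Cone}
\label{S:den}

The inequality $h_D\geq d_e+Q(h_D,d_e)$ always holds. We prescribe where it must be an equality, that is, where the division needs no remainder.

\begin{definition}
A \emph{division system} in $\R^n$ is a finite family $(e_i,\sigma_i)$ such that
\begin{itemize}
\item[(a)] the vectors $e_i$ are nonzero and pairwise non-parallel;
\item[(b)] each $\sigma_i\subsetneq e_i^\perp$ is a closed convex polyhedral cone that spans $e_i^\perp$.
\end{itemize}
A body $D$ is a \emph{solution} if $h_D=d_{e_i}+Q(h_D,d_{e_i})$ on $\sigma_i$, for all $i$.
\end{definition}

Since $d_{e_i}$ vanishes on $\sigma_i$, formula \eqref{quot} shows that $D$ is a solution if and only if
\begin{equation}
h_{D\ominus e_i}(x)=h_D(x)\quad\text{for all $i$ and all }x\in\sigma_i.
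\label{sol}
\end{equation}
Equivalently, $F_D(x)$ contains a translate of the segment $[0,e_i]$ whenever $x\in\sigma_i$.

The next proposition allows us to design a division system instead of a fraction.

\begin{proposition}
\label{P:real}
For every division system there is a positively homogeneous tropical rational function $f$ with the following properties.
\begin{itemize}
\item[(a)] If $g$ and $f+g$ are convex on an open convex set $\Omega$, then $\partial g(x)$ contains a translate of $[0,e_i]$ for all $i$ and all $x\in\sigma_i\cap\Omega$.
\item[(b)] The denominators of $f$ are exactly the solutions of the system.
\end{itemize}
If the system is rational, such an $f$ with rational coefficients can be computed from it.
\end{proposition}
\textit{Proof:} See Appendix \ref{A:real}.

\begin{example}
In $\R^2$, let $e=(1,0)$ and $\sigma=\{0\}\times[0,\infty)$. The solutions are the bodies whose top face has length at least one. They are the denominators of $f(x)=\max(-x_2,-|x_1|/2)$, and the minimal ones are the translates of $[0,e]$.
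\end{example}

\begin{remark}
Condition \eqref{sol} is a localized form of the summand criterion of Shephard and Weil \cite[Thm.~3.2.11]{schneider}. Edge conditions of this kind also underlie Bauer's description of reduced pairs \cite{bauer} and the balancings of \cite{tran}. Proposition \ref{P:real} records that the edges and their cones can be prescribed freely.
\end{remark}

\section{A Fraction With Non-Polyhedral Lowest Terms}
\label{S:ex}

\subsection{The Construction}

Write $\R^4=\R^2\times\R^2$, and let $\iota_1(z)=(z,0)$ and $\iota_2(z)=(0,z)$. In the plane, consider the matrix and the points
\[
M=\operatorname{diag}(\tfrac12,\tfrac14),\qquad w_k=(2^{-k},4^{-k}),\quad k\geq0.
\]
The points $w_k$ lie on a parabola, and $Mw_k=w_{k+1}$. Define two triangles by
\[
\Delta_i=\conv\{0,\ w_i,\ (2^{-i}/3,\,0)\},\qquad i=1,2.
\]
We have $\Delta_1=\{(a,b):0\leq 2b\leq a,\ 6a-8b\leq1\}$. Checking the vertices of $\Delta_2$ gives $\Delta_2\subset\Delta_1$, and hence
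\begin{equation}
M\Delta_2\subset M\Delta_1=\Delta_2\subset\Delta_1.
\label{nest}
\end{equation}

The three divisors correspond to the vectors
\begin{gather*}
e_0=(0,0,1,1)=\iota_2(w_0),\\
e_1=(4,-2,-8,8),\qquad e_2=(-8,8,4,-2).
\end{gather*}
For bodies $P_i\subset\Delta_i$, let $B(P_1,P_2)$ be the convex hull of the point $e_0$ and the two prisms
\[
\iota_1(P_1)+[0,e_1],\qquad \iota_2(P_2)+[0,e_2].
\]
Our starting denominator is $B=B(\Delta_1,\Delta_2)$. It is the convex hull of twelve rational points.

We now choose the cones. Put $S=\{(\alpha,\beta):|\alpha|\leq-\beta\}$ and
\begin{align*}
x_1(v)&=(v,Mv),&\eta_1&=(0,0,-1,-1),\\
x_2(v)&=(Mv,v),&\eta_2&=(-1,-1,0,0).
\end{align*}
Then let
\begin{align*}
\sigma_i&=\{x_i(v)+t\eta_i:\ v\in S,\ t\geq0\},\qquad i=1,2,\\
\sigma_0&=\{x\in e_0^\perp:\ h_B(x)\leq0\}.
\end{align*}
Suppose that $\{i,j\}=\{1,2\}$ and $x=x_i(v)+t\eta_i$, where $v=(\alpha,\beta)\in S$ and $t\geq0$. For $z=(a,b)$ with $a,b\geq0$, direct substitution gives
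\begin{equation}
\begin{aligned}
x\cdot\iota_i(z)&=v\cdot z,\\
x\cdot\iota_j(z)&=v\cdot Mz-t(a+b)\leq v\cdot Mz,\\
x\cdot e_i&=0,\\
x\cdot e_j&=-6\alpha+\tfrac{15}2\beta-2t\leq\tfrac32\beta\leq0.
\end{aligned}
\label{ids}
\end{equation}
In particular, $\sigma_1$ and $\sigma_2$ are three-dimensional pointed cones in $e_1^\perp$ and $e_2^\perp$. The vector $u_0=(-9,-9,-1,1)$ is orthogonal to $e_0$. It satisfies $u_0\cdot e_1=-2$ and $u_0\cdot e_2=-6$, and it is negative on $\iota_i(\Delta_i)\setminus\{0\}$ for $i=1,2$. So $\sigma_0$ contains a neighborhood of $u_0$ in $e_0^\perp$, but not $-u_0$. Thus $(e_i,\sigma_i)_{i=0,1,2}$ is a rational division system. In this section, $f$ denotes the function that Proposition \ref{P:real} assigns to it.

\subsection{The Unique Minimal Reduction}

Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. Define
\[
P_i^*=\conv\big(\{0\}\cup\{w_k:k\geq1,\ i(k)=i\}\big).
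\]
These sets are compact, and $P_i^*\subset\Delta_i$ by \eqref{nest}. Put $B^*=B(P_1^*,P_2^*)$.

\begin{proposition}
\label{P:main}
Both $B$ and $B^*$ are denominators of $f$, and every denominator contained in $B$ contains $B^*$. Consequently, if $h_A=f+h_B$ and $h_{A^*}=f+h_{B^*}$, then
\begin{itemize}
\item[(a)] $(A,B)$ is a pair of rational polytopes in $\R^4$;
\item[(b)] $(A^*,B^*)$ is the only minimal reduction of $(A,B)$;
\item[(c)] neither $A^*$ nor $B^*$ is a polytope.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix \ref{A:main}.

A dilation makes $A$ and $B$ lattice polytopes. Embedding a pair in a larger space does not change its reductions. Together with the theorem of \cite{grz05} quoted in the Introduction, this settles the question in all dimensions.

\begin{corollary}
The statement ``every minimal pair equivalent to a pair of polytopes in $\R^n$ consists of polytopes'' is true if and only if $n\leq3$. For each $n\geq4$, some pair of lattice polytopes in $\R^n$ has no minimal reduction that consists of polytopes.
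\end{corollary}

In particular, no procedure that shrinks a pair through equivalent pairs of polytopes can always reach a minimal pair, whatever choices it makes.

\begin{remark}
The mechanism resembles a Euclidean algorithm that never stops. The term $w_0$ of the denominator forces the term $w_1$ into the quotient by $d_{e_1}$. That term forces $w_2$ into the quotient by $d_{e_2}$, and so on. The terms lie in no common lattice, much as quotients of integer polynomials need not have integer coefficients \cite{km}. The fact that a least invariant set of contractions can be non-polyhedral is familiar from iterated function systems \cite{hutchinson} and control theory \cite{kolmanovsky}. What is new here is that equivalence to a fixed pair of polytopes can enforce such an invariance.
\end{remark}

\subsection{Minimal Differences of Convex Functions}

For functions that are not homogeneous, minimality requires a normalization \cite{hartman}, \cite[Sec.~6]{gu20}. Let $U$ be an open ball. Consider the convex functions $g\geq0$ on $U$ that vanish at its center and for which $\varphi+g$ is convex. The decomposition $\varphi=(\varphi+g)-g$ is \emph{Hartman-minimal} if $g$ is a minimal element of this family in the pointwise order.

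\begin{proposition}
\label{P:hart}
There is a tropical rational function of three variables with a Hartman-minimal decomposition, on a ball, in which neither convex function is the restriction of a tropical polynomial.
\end{proposition}
\textit{Proof:} See Appendix \ref{A:hart}.

\section{Minimal Pairs With Prescribed Faces}
\label{S:univ}

The body $B^*$ has countably many extreme points and a simple description. One might hope that some regularity of this kind replaces polyhedrality in general. However, each forced term can carry additional coordinates, and these can be chosen to accumulate on any given body.

\begin{proposition}
\label{P:univ}
For every $m\geq1$ there is a pair $(A_m,B_m)$ of lattice polytopes in $\R^{m+4}$ with the following property. For every body $K\subset\R^m$ there is a minimal pair $(C,D)$ equivalent to $(A_m,B_m)$ such that a translate of $\{0\}\times K$ is an exposed face of $D$.
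\end{proposition}
\textit{Proof:} See Appendix \ref{A:univ}.

\begin{example}
For $m=2$, one tropical fraction on $\R^6$ has a minimal denominator with a circular disc as a face. The same fraction has a minimal denominator with a face whose extreme points form a Cantor set.
\end{example}

\section{Exact Reduction Is Undecidable}
\label{S:alg}

A single tropical division can be carried out exactly by polyhedral computations \cite{km}. By Proposition \ref{P:main}, the result of a reduction cannot always be given as a list of vertices. The next result also excludes every other output format from which containment in a halfspace can be decided.

\begin{proposition}
\label{P:undec}
No algorithm solves the following problem. The input is a rational vector $x$ and a pair of rational polytopes that is promised to have exactly one minimal reduction $(C,D)$. The task is to decide whether $h_D(x)\leq0$.
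\end{proposition}
\textit{Proof:} See Appendix \ref{A:undec}.

The proof starts from column-stochastic $m\times m$ matrices $T_1,\dots,T_r$ and a probability vector $\pi$. It builds a pair of polytopes whose unique minimal reduction has, as a face of its denominator, a copy of
\begin{equation}
R=\overline{\conv}\{T_{j_l}\cdots T_{j_1}\pi:\ l\geq0,\ 1\leq j_1,\dots,j_l\leq r\}.
\label{reach}
\end{equation}

\begin{example}
Let $b(t)=((1-t)^2,2t(1-t),t^2)$ be the distribution of the number of successes in two trials. Turning each success into a failure with probability $1/2$ is a stochastic map that sends $b(t)$ to $b(t/2)$. The symmetric map sends $b(t)$ to $b((1+t)/2)$. With these two maps and $\pi=b(0)$, the set $R$ is the convex hull of a parabolic arc. So even a unique minimal reduction of rational polytopes can have uncountably many extreme points.
\end{example}

\section{Conclusion}

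We described the denominators of suitable tropical fractions by exact division on cones, and used this description to show that lowest terms are always polyhedral only in dimensions up to three. In dimension four, reduction of a given pair can force infinitely many terms. In higher dimensions, minimal pairs can have arbitrary faces, and exact reduction is undecidable.

Two questions remain. Proposition \ref{P:main} excludes polytopal minimal pairs inside $(A,B)$, but not elsewhere in its class, and we do not know whether some class of a pair of polytopes has none at all. We also do not know whether minimality of a given pair of rational polytopes is decidable.

\appendix[Proofs of the Propositions]

\subsection{Proof of Proposition \ref{P:real}}
\label{A:real}

Write $\sigma_i=\{x\in e_i^\perp:\nu\cdot x\leq0\text{ for all }\nu\in N_i\}$, where $N_i\subset e_i^\perp\setminus\{0\}$ is finite and irredundant. The set $N_i$ is nonempty because $\sigma_i\neq e_i^\perp$. Its vectors are pairwise linearly independent because $\sigma_i$ spans $e_i^\perp$. Put
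\[
\phi_i(x)=\max_{\nu\in N_i}\nu\cdot x,\qquad f_i(x)=\max\big(\phi_i(x),-\tfrac12|e_i\cdot x|\big),
\]
and $f=\sum_if_i$. This function is tropical rational, since
\[
f_i(x)=\max\big(\phi_i(x)+\tfrac12|e_i\cdot x|,\,0\big)-\tfrac12|e_i\cdot x|.
\]

The function $f_i$ is locally linear outside the hyperplanes orthogonal to the vectors of
\[
E_i=\{e_i\}\cup\{\nu\pm\tfrac12e_i\}\cup\{\nu-\nu':\nu\neq\nu'\},
\]
where $\nu,\nu'$ range over $N_i$. Multiplying the vectors $\nu$ by positive factors does not change $\sigma_i$. We choose the factors so that no vector of $E_i$ is parallel to any $e_j$ with $j\neq i$. This is possible because $t\nu\pm e_i/2$ is parallel to $e_j$ for at most one $t$ per sign, and $t\nu-t'\nu'$ for at most one ratio $t/t'$. For rational data, suitable rational factors can be found by enumeration.

(a) Suppose first that $x\in\sigma_i\cap\Omega$ satisfies $\phi_i(x)<0$ and is orthogonal to no vector of $E_j$, for all $j\neq i$. Near $x$ we have $f_i(y)=\frac12e_i\cdot y-d_{e_i}(y)$, and the other $f_j$ are linear. Thus $f=\ell-d_{e_i}$ near $x$, with $\ell$ linear. There, $g=d_{e_i}+(f+g-\ell)$ is a sum of two convex functions, and so
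\[
\partial g(x)=[0,e_i]+\partial(f+g-\ell)(x).
\]
This set contains a translate of $[0,e_i]$. By the choice of the factors, such points $x$ are dense in $\sigma_i\cap\Omega$. The map $\partial g$ is locally bounded and has closed graph, so the conclusion extends to all of $\sigma_i\cap\Omega$.

(b) Applying (a) to $g=h_D$ shows that every denominator is a solution.

Conversely, let $D$ be a solution. Note that $f_j$ is convex near every $x\notin\sigma_j$. Indeed, if $e_j\cdot x\neq0$, it is locally a maximum of linear functions. If $e_j\cdot x=0$, then $\phi_j(x)>0$, and $f_j=\phi_j$ near $x$.

For $x\in\sigma_i$, use \eqref{sol} to choose $p\in D\ominus e_i$ with $p\cdot x=h_D(x)$. Then, for all $y$,
\begin{align*}
f_i(y)+h_D(y)&\geq-\tfrac12|e_i\cdot y|+p\cdot y+d_{e_i}(y)\\
&=(p+\tfrac12e_i)\cdot y,
\end{align*}
with equality at $y=x$. Hence, at every point that belongs to at most one cone $\sigma_i$, the function $f+h_D$ has a local affine minorant that touches it.

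Take a line that misses all the subspaces $e_i^\perp\cap e_j^\perp$, $i\neq j$. The restriction of $f+h_D$ to this line is continuous and has a touching local affine minorant everywhere. Such a function is convex. Otherwise, after subtracting an affine function, it would vanish at the ends of an interval and have a positive maximum inside. At the leftmost maximizer the minorant would have slope zero. The function would then be locally constant there, a contradiction.

The excluded subspaces have codimension two, so the pairs of points that span such lines are dense. By continuity, $f+h_D$ is convex on $\R^n$. \hfill$\square$

\subsection{Proof of Proposition \ref{P:main}}
\label{A:main}

We begin with a sufficient condition for being a solution.

\begin{lemma}
\label{L:suff}
Let $P_1,P_2$ be bodies with $0\in P_i\subset\Delta_i$. If $w_1\in P_1$, $MP_1\subset P_2$ and $MP_2\subset P_1$, then $D=B(P_1,P_2)$ is a solution.
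\end{lemma}
\textit{Proof:} Since $[0,e_0]\subset D\subset B$, both sides of \eqref{sol} vanish on $\sigma_0$.

Let $\{i,j\}=\{1,2\}$ and $x=x_i(v)+t\eta_i\in\sigma_i$. By \eqref{ids}, the maximum of $x$ on the $i$-th prism is $h_{P_i}(v)$. It is attained on $\iota_i(P_i)\subset D\ominus e_i$. On the $j$-th prism, $x$ is at most $h_{MP_j}(v)\leq h_{P_i}(v)$. It remains to check the point $e_0=\iota_2(w_0)$. For $i=1$ we have $x\cdot e_0\leq v\cdot w_1\leq h_{P_1}(v)$. For $i=2$ we have $x\cdot e_0=\alpha+\beta\leq0\leq h_{P_2}(v)$. Thus \eqref{sol} holds. \hfill$\square$

Next we compute the three quotients of $h_B$.

\begin{lemma}
\label{L:slab}
We have $B\ominus e_0=\{0\}$, and $B\ominus e_i=\iota_i(\Delta_i)$ for $i=1,2$.
\end{lemma}
\textit{Proof:} The inclusions $\supset$ are clear. For the reverse inclusions, put
\[
\lambda_0=(3,2,3,2),\quad\lambda_1=(0,0,2,3),\quad\lambda_2=(2,3,0,0).
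\]
The functional $\lambda_0$ vanishes on $e_1$ and $e_2$, takes values in $[0,2]$ on both prisms, and equals $5$ at $e_0$. So $0\leq\lambda_0\leq5$ on $B$, and the value $5$ is attained only at $e_0$. If $p,p+e_0\in B$, then $\lambda_0\cdot(p+e_0)\geq5$, and therefore $p=0$.

For $\{i,j\}=\{1,2\}$ we have $\lambda_i\cdot e_i=8$, $\lambda_i\cdot e_j=2$ and $\lambda_i\cdot e_0\in\{0,5\}$. Moreover, $\lambda_i$ vanishes on $\iota_i(\Delta_i)$ and takes values in $[0,7/4]$ on $\iota_j(\Delta_j)$. So $0\leq\lambda_i\leq8$ on $B$, and the value $8$ is attained exactly on $\iota_i(\Delta_i)+e_i$. If $p,p+e_i\in B$, then $p+e_i$ lies in this face. \hfill$\square$

Lemma \ref{L:suff} applies to $(\Delta_1,\Delta_2)$ by \eqref{nest}, and to $(P_1^*,P_2^*)$ because $Mw_k=w_{k+1}$. By Proposition \ref{P:real}, both $B$ and $B^*$ are denominators.

Now let $D\subset B$ be any denominator. By \eqref{sol}, its three quotient sets $D\ominus e_i$ are nonempty. Lemma \ref{L:slab} gives $0,e_0\in D$, and $D\ominus e_i=\iota_i(P_i)$ for some bodies $P_i\subset\Delta_i$, $i=1,2$. For $v\in S$, equation \eqref{sol} reads $h_{P_i}(v)=h_D(x_i(v))$. Hence, for $\{i,j\}=\{1,2\}$,
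\begin{equation}
\iota_j(z)\in D\ \Longrightarrow\ v\cdot Mz\leq h_{P_i}(v)\ \text{ for all }v\in S.
\label{force}
\end{equation}
Take $z=0$ and $v=(-1,-1)$. This $v$ is negative on $\Delta_i\setminus\{0\}$, so $0\in P_i$ for $i=1,2$.

We claim that $w_k\in P_{i(k)}$ for all $k\geq1$, and use induction on $k$. The point $\iota_{i(k-1)}(w_{k-1})$ belongs to $D$. For $k=1$ it is $e_0$, and for $k>1$ this follows from the induction hypothesis. Writing $P=P_{i(k)}$, we obtain from \eqref{force}
\begin{equation}
v\cdot w_k\leq h_P(v)\quad\text{for all }v\in S.
\label{step}
\end{equation}

Let $k\in\{1,2\}$, and take $v=(2^{1-k},-1)\in S$. Its value at $w_k$ is $4^{-k}$, and its values at the other two vertices of $\Delta_k$ are $0$ and $\frac23 4^{-k}$. Since $P\subset\Delta_k$, inequality \eqref{step} forces $w_k\in P$.

Let $k\geq3$, and put $\tau=2^{-k}\leq1/8$. Then $w_k=(\tau,\tau^2)$, and $P$ contains both $0$ and $w_{k-2}=(4\tau,16\tau^2)$. If $w_k\notin P$, there is a vector $v=(\alpha,\beta)\in\R^2$ with $v\cdot w_k>h_P(v)$. Comparing $w_k$ with $0$ and with $w_{k-2}$ gives
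\[
\alpha+\tau\beta>0,\qquad\alpha+5\tau\beta<0.
\]
Hence $\beta<0$ and $0<\alpha<5\tau|\beta|<|\beta|$. So $v\in S$, which contradicts \eqref{step}. This proves the claim.

It follows that $P_i\supset P_i^*$, and thus $D\supset B^*$. This proves (b). Part (a) holds because $f+h_B$ is convex, positively homogeneous and piecewise linear with rational coefficients.

For (c), the proof of Lemma \ref{L:slab} shows that $F_{B^*}(\lambda_1)=\iota_1(P_1^*)+e_1$. Every $w_k$ with $k$ odd is an extreme point of $P_1^*$, since these points and $0$ lie on a parabola. So $B^*$ is not a polytope. If $A^*$ were a polytope, the identity $A+B^*=A^*+B$ would make $B^*$ a summand of a polytope, which is impossible. \hfill$\square$

\subsection{Proof of Proposition \ref{P:hart}}
\label{A:hart}

Put $c_k=\iota_{i(k)}(w_k)$ for $k\geq0$, so that $c_0=e_0$. Then $B^*$ is the convex hull of the compact set
\[
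G=\{0,c_0,e_1,e_2\}\cup\{c_k,\ c_k+e_{i(k)}:k\geq1\}.
\]
For $k\geq1$, let $v_k=(2^{1-k},-1)\in S$ and $u_k=x_{i(k)}(v_k)\in\sigma_{i(k)}$.

\begin{lemma}
\label{L:tri}
For $k\geq1$, the maximum of $u_k$ on $G$ is attained exactly at $c_{k-1}$, $c_k$ and $c_k+e_{i(k)}$. These three points are not collinear.
\end{lemma}
\textit{Proof:} For all $l\geq0$,
\[
v_k\cdot w_l=4^{-k}-(2^{-k}-2^{-l})^2.
\]
By \eqref{ids}, $u_k\cdot c_l$ equals $v_k\cdot w_l$ if $i(l)=i(k)$, and $v_k\cdot w_{l+1}$ otherwise. So its largest value is $4^{-k}$, attained exactly for $l\in\{k-1,k\}$. Adding $e_{i(k)}$ does not change the value of $u_k$, while adding $e_{i(k-1)}$ strictly lowers it. The values at $0,e_1,e_2$ are at most zero. Finally, $\eta_{i(k)}$ vanishes at $c_k$ and $c_k+e_{i(k)}$, and is negative at $c_{k-1}$. \hfill$\square$

We combine this lemma with an elementary fact: the only translate of a side of a nondegenerate triangle that lies in the triangle is that side itself.

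Let $\xi=(0,-1,0,-1)$, and identify the hyperplane $H=\{x:\xi\cdot x=1\}$ with $\R^3$. We have $\xi\cdot u_0=8$ and $\xi\cdot u_k=5/4$ for $k\geq1$. Choose an open ball $U$ in $H$, centered at $u_0/8$, that contains the bounded sequence $(4u_k/5)_{k\geq1}$. Let $\Omega$ be the open convex cone over $U$. On $U$, define
\[
\varphi=f,\qquad g(x)=h_{B^*}(x)-c_0\cdot x.
\]
Both $g$ and $\varphi+g$ are convex, $g\geq0$, and $g(u_0/8)=0$.

Suppose that $0\leq g'\leq g$, with $g'$ and $\varphi+g'$ convex on $U$. Extend $g'(x)+c_0\cdot x$ to a positively homogeneous function $\tilde g$ on $\Omega$. Homogeneous extension preserves convexity, so $\tilde g$ and $f+\tilde g$ are convex. Also,
\[
c_0\cdot x\leq\tilde g(x)\leq h_{B^*}(x)\quad\text{on }\Omega.
\]

Assume that $c_{k-1}\cdot x\leq\tilde g(x)$ on $\Omega$. By Lemma \ref{L:tri}, $\tilde g(u_k)=h_{B^*}(u_k)$. Therefore $\partial\tilde g(u_k)$ lies in the triangle $F_{B^*}(u_k)$. By Proposition \ref{P:real}(a), it contains a translate of $[0,e_{i(k)}]$, and hence it contains $c_k$ and $c_k+e_{i(k)}$. By homogeneity, these two subgradients define linear minorants of $\tilde g$.

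By induction and passage to the limit, every point of $G$ defines a linear minorant of $\tilde g$. So $\tilde g=h_{B^*}$ on $\Omega$, and $g'=g$. This proves minimality.

The subdifferentials $\partial h_{B^*}(u_k)$ are pairwise distinct, whereas a tropical polynomial has only finitely many different subdifferentials. So $g$ is not the restriction of a tropical polynomial. Neither is $\varphi+g$, since otherwise the convex function $g$ would have finitely many affine pieces. \hfill$\square$

\subsection{Proof of Proposition \ref{P:univ}}
\label{A:univ}

Let $\Gamma=[0,\infty)^m$. In $\R^4\times\R^m$, consider the rational division system with vectors $\hat e_i=(e_i,0)$ and cones
\[
\hat\sigma_0=\sigma_0\times(-\Gamma),\quad\hat\sigma_1=\sigma_1\times\Gamma,\quad\hat\sigma_2=\sigma_2\times(-\Gamma).
\]
Write the function given by Proposition \ref{P:real} as $h_{A_m}-h_{B_m}$, with rational polytopes $A_m,B_m$. The property to be proved is invariant under dilation, so we may clear denominators afterwards.

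Given $K$, translate it into $\Gamma$. Choose a sequence $y_1,y_3,y_5,\dots$ in $K$ that has every point of $K$ as a cluster point, and put $y_k=0$ for even $k$. Let $\hat c_k=(c_k,y_k)$ and
\[
\hat G=\{0,\hat c_0\}\cup\{\hat c_k,\ \hat c_k+\hat e_{i(k)}:k\geq1\}.
\]
The closure of $\hat G$ is obtained by adding $\hat e_2$ and $\{0,e_1\}\times K$. It projects onto the set $G$ of Appendix \ref{A:hart}. Let $D$ be the convex hull of this closure.

\textit{$D$ is a solution.} Let $\hat x=(x,\gamma)\in\hat\sigma_i$, and put $\mu=h_{D\ominus\hat e_i}(\hat x)$. It suffices to show that $\hat x\cdot p\leq\mu$ for all $p\in\hat G$.

First, $\mu\geq0$. Indeed, $0\in D\ominus\hat e_i$ for $i=0,2$, while $\{0\}\times K\subset D\ominus\hat e_1$. This deals with $p=0$. It also deals with the case $i=0$, where $\hat x$ is nonpositive on $\hat G$, and with $p=\hat c_0$ when $i=2$, where $\hat x\cdot\hat c_0=\alpha+\beta\leq0$.

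Let $i\in\{1,2\}$. If $k\geq1$ and $i(k)=i$, then $\hat c_k\in D\ominus\hat e_i$, and so
\[
\hat x\cdot(\hat c_k+\hat e_i)=\hat x\cdot\hat c_k\leq\mu.
\]
If $k\geq0$ and $i(k)\neq i$, then $x\cdot c_k\leq x\cdot c_{k+1}$ by \eqref{ids}. Furthermore, $\gamma\cdot y_k\leq\gamma\cdot y_{k+1}$. For $i=1$ the left side is zero and the right side is nonnegative, while for $i=2$ the left side is nonpositive and the right side is zero. Therefore
\[
\hat x\cdot(\hat c_k+\hat e_{i(k)})\leq\hat x\cdot\hat c_k\leq\hat x\cdot\hat c_{k+1}\leq\mu.
\]

\textit{$D$ is minimal.} Let $D'\subset D$ be a solution. The functional $(\lambda_0,0)$ takes values in $[0,5]$ on $D$ and equals $5$ only at $\hat c_0=\hat e_0$. Since $D'$ contains a translate of $[0,\hat e_0]$, we get $0,\hat c_0\in D'$.

Assume that $\hat c_{k-1}\in D'$, and let $\hat u=(u_k,0)\in\hat\sigma_{i(k)}$. By Lemma \ref{L:tri}, $F_D(\hat u)$ is the nondegenerate triangle with vertices $\hat c_{k-1}$, $\hat c_k$ and $\hat c_k+\hat e_{i(k)}$. Because $D'$ meets this face, $F_{D'}(\hat u)\subset F_D(\hat u)$. The smaller face contains a translate of $[0,\hat e_{i(k)}]$, so it contains $\hat c_k$ and $\hat c_k+\hat e_{i(k)}$. By induction $\hat G\subset D'$, and thus $D'=D$.

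\textit{The face.} Let $\zeta=(-1,-1,2,3)$. Then $\zeta\cdot e_0=5$, $\zeta\cdot e_1=6$ and $\zeta\cdot e_2=2$. Also, $\zeta$ is negative on $\iota_1(\Delta_1)\setminus\{0\}$ and is less than $1$ on $\iota_2(\Delta_2)$. So $e_1$ is the only maximizer of $\zeta$ on $G$, and $F_D(\zeta,0)=\{e_1\}\times K$. \hfill$\square$

\subsection{Proof of Proposition \ref{P:undec}}
\label{A:undec}

We use the undecidability of the emptiness problem for probabilistic automata \cite{paz,blondel}. The input consists of rational column-stochastic $m\times m$ matrices $T_1,\dots,T_r$, a rational probability vector $\pi$, a vector $\psi\in\{0,1\}^m$ and a rational number $\theta$. No algorithm decides whether $\psi\cdot T_{j_l}\cdots T_{j_1}\pi>\theta$ for some word $j_1\dots j_l$.

Given such an input, form a directed graph on the nodes $0,\dots,r+1$, with arcs labelled by matrices. For $1\leq j\leq r$, there is an arc $0\to j$ labelled by the identity and an arc $j\to0$ labelled by $T_j$. There is also an arc $r+1\to0$ labelled by the identity. Let $\Sigma_0,\dots,\Sigma_r$ all be the probability simplex of $\R^m$, and let $\Sigma_{r+1}=\{\pi\}$.

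Call a family $\mathbf P$ of bodies $P_i\subset\Sigma_i$ \emph{invariant} if $TP_j\subset P_i$ for every arc $j\to i$ with label $T$. The family $\mathbf\Sigma=(\Sigma_i)$ is invariant. So is $\mathbf R=(R,\dots,R,\{\pi\})$, with $R$ given by \eqref{reach}. In any invariant family, $\pi\in P_0$ and $T_jP_0\subset T_jP_j\subset P_0\subset P_j$ for $1\leq j\leq r$. Hence $\mathbf R$ is the least invariant family.

We work in $(\R^m)^{r+2}\times\R^{r+2}$. In this proof, $\iota_i$ is the inclusion of the $i$-th copy of $\R^m$, and $e_i$ is the $i$-th unit vector of the last factor. Put
\[
B(\mathbf P)=\conv\bigcup_{i=0}^{r+1}\big(\iota_i(P_i)+[-\tfrac12e_i,\tfrac12e_i]\big).
\]
Let $\sigma_i$ consist of the vectors $x=(x_0,\dots,x_{r+1},s)$ such that $s_i=0$ and, for each $j\neq i$, componentwise,
\[
x_j+\tfrac12|s_j|\mathbf 1\leq
\begin{cases}
T^\top x_i&\text{if $j\to i$ has label $T$},\\
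(\min_l x_{i,l})\mathbf 1&\text{if there is no arc $j\to i$}.
\end{cases}
\]
This is a rational convex polyhedral cone, properly contained in $e_i^\perp$. It spans $e_i^\perp$, because all the inequalities are strict at $s=0$, $x_i=0$, $x_j=-\mathbf 1$ ($j\neq i$). So $(e_i,\sigma_i)$ is a division system.

\textit{If $\mathbf P$ is invariant, then $B(\mathbf P)$ is a solution.} Let $x\in\sigma_i$. Since $P_j$ consists of probability vectors, the maximum of $x$ on the $j$-th prism is $h_{P_j}(x_j+\frac12|s_j|\mathbf 1)$. For $j\neq i$, this is at most $h_{TP_j}(x_i)$ when there is an arc $j\to i$ with label $T$, and at most $\min_lx_{i,l}$ otherwise. In both cases it is at most $h_{P_i}(x_i)$. That value is attained on $\iota_i(P_i)-\frac12e_i\subset B(\mathbf P)\ominus e_i$, which proves \eqref{sol}.

\textit{Every solution $D\subset B(\mathbf\Sigma)$ contains $B(\mathbf R)$.} On $B(\mathbf\Sigma)$, the $e_i$-coordinate lies in $[-\frac12,\frac12]$ and equals $-\frac12$ only on $\iota_i(\Sigma_i)-\frac12e_i$. Hence $D\ominus e_i=\iota_i(P_i)-\frac12e_i$ for some bodies $P_i\subset\Sigma_i$, and $D\supset B(\mathbf P)$.

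Consider an arc $j\to i$ with label $T$, and let $v\in\R^m$. Choose $x\in\sigma_i$ with $s=0$, $x_i=v$, $x_j=T^\top v$, and all other blocks sufficiently negative. By \eqref{sol},
\[
h_{P_i}(v)=h_D(x)\geq h_{P_j}(T^\top v)=h_{TP_j}(v).
\]
As $v$ is arbitrary, $TP_j\subset P_i$. So $\mathbf P$ is invariant, and $D\supset B(\mathbf R)$.

Finally, compute $f$ by Proposition \ref{P:real}. The function $f+h_{B(\mathbf\Sigma)}$ is the support function of a rational polytope $A$, which can be computed by listing the gradients of its linear pieces. The pair $(A,B(\mathbf\Sigma))$ has exactly one minimal reduction, whose denominator is $D=B(\mathbf R)$. The face $F_D(e_0)=\iota_0(R)+\frac12e_0$ is a copy of $R$. For $x=\iota_0(\psi-\theta\mathbf 1)$ we have
\[
h_D(x)=\max\big(0,\ h_R(\psi)-\theta\big).
\]
This is at most zero if and only if no word has value greater than $\theta$. An algorithm for the stated problem would therefore decide the emptiness problem. \hfill$\square$

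\end{document}
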